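# Copying and the Price of Smoothness in Kernel-Regime Stochastic Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Lifting builds a sampler by interpolating transitions that carry random labels, and its analysis suggests making the interpolant as smooth as possible. We show that smoothness can instead obstruct sampling when training is linear in the targets, as in kernel regression and the neural tangent regime. We consider independent transitions with location–scale noise, Gaussian labels, and rules fitted to the residuals from the drift.

If the noise law is not a mixture of centered Gaussians, a linear rule with small Wasserstein error $\mathcal E$ copies a linear feature of one training noise, up to mean square $O(\mathcal E)$. For an open dense set of noise laws, it copies the whole noise vector up to a symmetry. If the noise also has a density, a linear rule with Lipschitz constant $L$ satisfies $\mathcal E\ge c\sqrt{\log L}/L$ for every sample size and label dimension. This order is attained for uniform noise on any convex body, with polynomially many samples in $L$ and labels of logarithmic dimension.

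## 1 Overview

Berman, Blickhan and Peherstorfer (2026), henceforth BBP, attach a random label in $\mathbb R^d$ to each of $M$ observed transitions. They interpolate the labeled data and then sample by evaluating the interpolant at fresh labels. Their Proposition 3.1 bounds the squared Wasserstein error of an $L$-Lipschitz interpolant by $C(1+L^2)M^{-2/\alpha}$, where $\alpha$ grows with $d$. Their Proposition 3.3 shows that $d\gtrsim\log M$ makes a bounded $L$ possible.

In that regime the factor $M^{-2/\alpha}$ no longer tends to zero. We ask whether this is a weakness of the analysis or of the interpolants.

**Nonlinearity in the label is not enough.** The explicit interpolant in Appendix B of BBP is affine in the label and produces approximately Gaussian samples. BBP note that a general network need not be affine in the label. However, their interpolant is also linear in the *training targets*. So are kernel methods, random-feature models and infinitely wide networks in the lazy regime. We show that this second property alone is a severe restriction.

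**Accuracy forces copying, and copying forces roughness.** Suppose the noise is bounded and has a density. An accurate linear rule must then use the label to select one training sample and replay at least one feature of it. Different labels must select different samples, so label space splits into many cells. A smooth rule has wide transition regions between the cells, and it cannot copy there. The error is therefore bounded from below by a *decreasing* function of $L$.

**Regime and scope.** We study one time step and independent training pairs, as in assumption (A1) of BBP. The noise is a fixed law, shifted and linearly transformed in a state-dependent way. The lower bounds allow arbitrary matrix weights, even weights designed with knowledge of the true system. They apply to nonlinear training through its distance from the linear rules.

**Summary of contributions**

**(1)** We prove that a linear rule copies one feature up to mean square $O(\mathcal E)$, unless the noise law is a centered Gaussian mixture. We also characterize the laws for which the whole noise vector must be copied. Both exceptional classes are exact, and the order $O(\mathcal E)$ cannot be improved in general.

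**(2)** For noise that has a density and is not a centered Gaussian mixture, we prove that linear rules have error at least $c\sqrt{\log L}\,L^{-1+1/(12d)}$, uniformly in $M$.

**(3)** For a class that includes all uniform laws on convex bodies, we construct interpolating linear rules with error $O(\sqrt{\log L}/L)$, provided $M\ge L^{C}$ and $d\ge C\log M$.

## 2 Setup and Problem Formulation

### 2.1 Setup

The data are $M$ independent, identically distributed pairs
$$x_{t+1}^i=b(x_t^i)+\sigma(x_t^i)Y_i\in\mathbb R^n ,$$
where $\sigma(x)$ is invertible and the noise $Y_i\sim\mu$ is independent of the state. The law $\mu$ is *standardized*: it has mean zero and identity covariance. The training labels $\xi^i$ and the fresh label $\xi$ are independent draws from $\nu=\mathcal N(0,\mathrm{Id}_d)$.

Let $U$ collect the test state $x$, the training states $x_t^i$, the training labels and any auxiliary randomness. Then $U$, $\xi$ and $(Y_i)$ are independent. We write a trained generator as
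$$F(x,\xi)=b(x)+\sigma(x)Z,\qquad Z=Z(U,Y_1,\dots,Y_M,\xi).$$
Let $\mu_Z$ be the law of $Z$ when only $\xi$ is random. The *error* of the generator is
$$\mathcal E=\big(\mathbb E\,W_2(\mu_Z,\mu)^2\big)^{1/2}.$$
We call the generator *$L$-Lipschitz* if $\mathbb E\,\mathrm{Lip}(\xi\mapsto Z)^2\le L^2$.

If $\sigma$ and $\sigma^{-1}$ are bounded, these notions agree up to constants with the conditional Wasserstein error of $F$ and its root-mean-square Lipschitz constant in the label. If moreover the current state is deterministic, convexity of $W_2^2$ shows that the quantity in Proposition 3.1 of BBP is at least a constant times $\mathcal E^2$.

A generator is a **linear rule** if
$$Z=\zeta+\sum_{i=1}^M A_iY_i ,$$
where the matrices $A_i$ and the offset $\zeta$ are measurable functions of $(U,\xi)$. We require $\zeta$ to be $\mathcal N(0,\Gamma)$ conditionally on $(A,\Gamma)$, for some $\Gamma=\Gamma(U,\xi)\succeq0$, possibly zero. The rule is *scalar* if every $A_i$ is a multiple of the identity.

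Any linear smoother applied to the residuals $r_i=x^i_{t+1}-b(x_t^i)$ is a linear rule. So is a network trained on these residuals with the squared loss in the neural tangent limit (Jacot et al., 2018; Lee et al., 2019). Its output is $f_0(x,\xi)+\sum_iB_i\,(r_i-f_0(x_t^i,\xi^i))$, where $f_0$ is a centered Gaussian process and the $B_i$ depend only on the inputs.

For an arbitrary generator, define the *nonlinear remainder*
$$\mathcal R=\inf\big\{(\mathbb E|Z-Z^\circ|^2)^{1/2}: Z^\circ\text{ is a linear rule}\big\}.$$
Finite-width effects and the bias from estimating $b$ both count toward $\mathcal R$.

Throughout, $Y,Y'$ are independent with law $\mu$, $N$ is standard normal in $\mathbb R^n$, $\Phi$ is the normal distribution function, and $\|\cdot\|$ is the Frobenius norm. Constants $c,C>0$ depend only on $\mu$.

### 2.2 Challenges of bounding all linear rules

**Some laws can be generated without copying.** We call $\mu$ a *Gaussian mixture* if it is the law of $\Gamma^{1/2}N$ for a random $\Gamma\succeq0$ independent of $N$. We call $\mu$ *splittable* if it is the law of
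$$\Gamma^{1/2}N+\sum_{i\ge1}B_iY_i$$
with all $B_i$ singular and $\sum_i\|B_i\|^2<\infty$. Here $(\Gamma,B)$, $N$ and the $Y_i$ are independent. Gaussian mixtures are splittable. So are product laws, whose coordinates can be taken from different samples.

**Compactness alone gives no rate.** A limiting argument shows that an accurate rule must sometimes have a large weight. To obtain a rate, we apply the rule to its own outputs about $1/\mathcal E$ times. The composite is still accurate, so a large weight must survive all these generations. This is possible only if each generation loses very little.

### 2.3 Literature review

*Interpolators as samplers.* Nakkiran and Bansal (2020) conjecture that interpolating classifiers reproduce conditional laws, and prove a version for the nearest-neighbor rule. Latourelle-Vigeant et al. (2026) study lazily trained diffusion models with inner-product kernels and sample size proportional to dimension. They find Gaussian outputs at moderate training times and memorization at very long times. Our results concern a different sampler and hold for all kernels and sample sizes. Splittable laws are reminiscent of the patch mosaics of Kamb and Ganguli (2025).

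*Smoothing transforms.* Equations of the form $Y\overset{d}{=}\sum_iA_iY_i$ go back to Pólya (1923), and to Durrett and Liggett (1983) for random weights. Their solutions are studied by Caliebe and Rösler (2003) and Iksanov and Meiners (2015) for scalar weights, and by Bassetti and Matthes (2014) and Meiners and Mentemeier (2017) for classes of matrix weights. The scalar, zero-error case of Theorem 3.1 is essentially contained in this theory.

We take from this literature the tree expansion, the $W_2$ coupling of Rösler (1992), and the idea of multiplicative martingales. These works fix the weights and describe the solutions. We fix the law and obtain a sharp estimate, uniform over all weights that approximately preserve it.

*Lipschitz lower bounds.* Tanielian et al. (2020) and Salmona et al. (2022) use Gaussian isoperimetry to show that targets with separated modes require rough generators. We use the same tool, but our target can be uniform on a ball: the separated objects are the training samples being copied. The law of robustness of Bubeck and Sellke (2021) relies on a limited number of parameters, whereas we impose no such limit.

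## 3 Limits of Linear Stochastic Lifting

### 3.1 Accurate linear rules copy

Let $\mathcal G$ be the group of orthogonal matrices that preserve $\mu$.

**Theorem 3.1.** *Consider any linear rule, with any $M$ and $d$.*

*(a) If $\mu$ is not a Gaussian mixture, there are a deterministic unit vector $u$, and an index $I$ and a unit vector $v$ depending only on the weights, such that*
$$\mathbb E\,(u\cdot Z-v\cdot Y_I)^2\le C(\mathcal E+\mathcal E^2).\tag{1}$$
*For scalar rules, the same bound holds for $\mathbb E|Z\mp Y_I|^2$, with a sign depending only on the weights.*

*(b) If $\mu$ is not splittable, there are $I$ and $G\in\mathcal G$, depending only on the weights, such that*
$$\mathbb E\,|Z-GY_I|^2\le C(\mathcal E+\mathcal E^2).\tag{2}$$

The proof is in Appendices A.1–A.3. The copied sample is selected without looking at the training noises. Also, the left sides of (1) and (2) do not change if the same rule is run on another standardized noise law. Thus a rule that is accurate for one non-splittable law copies even when it is given Gaussian noise.

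Call $\mu$ *regular* if it is supported on a convex body and its density there lies between two positive multiples of $f^m$, for a concave $f\ge0$ and some $m\ge0$. Uniform laws on convex bodies are regular.

**Proposition 3.2.**

*(a) If $\mu$ is a Gaussian mixture, there are interpolating linear rules with $\mathcal E\to0$ for which the left side of (1) is always at least $1$. The same holds for (2) if $\mu$ is splittable.*

*(b) If $\mu$ is regular, there are linear rules with $\mathcal E\to0$ for which both left sides are always at least $c\,\mathcal E$.*

*(c) A standardized law with bounded support is not a Gaussian mixture. If the convex hull of its support is also strictly convex, it is not splittable. The non-splittable laws are open and dense in $W_2$ among standardized laws.*

See Appendix A.4 for the proof.

### 3.2 Wasserstein-2 lower bound for smooth generators

**Theorem 3.3.** *Suppose $\mu$ has a density and is not a Gaussian mixture. For all $M,d\ge1$ and $L\ge2$, every $L$-Lipschitz generator satisfies*
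$$\mathcal E+\mathcal R\ \ge\ c\,\frac{\sqrt{\log L}}{L}\;L^{1/(12d)}.$$

The proof is in Appendix A.5. The theorem covers every bounded noise law with a density, and it does not assume interpolation. For such noise, no amount of data and no label dimension makes linear rules with bounded $L$ consistent. Any generator that is consistent with bounded $L$ stays a constant distance from every linear rule.

### 3.3 An interpolant that attains the bound

**Theorem 3.4.** *Let $\mu$ be regular. There is $C_0$ such that, whenever $L\ge C_0$, $M\ge L^{C_0}$ and $d\ge C_0\log M$, some $L$-Lipschitz scalar linear rule with zero offset interpolates almost surely and has*
$$\mathcal E\le C\,\frac{\sqrt{\log L}}{L}.$$

The rule is an attention layer that mixes at most two training noises, corrected near the training labels; see Appendix A.6.

Under these assumptions, the optimal error of $L$-Lipschitz linear rules is therefore $\Theta(\sqrt{\log L}/L)$. By Theorem 3.3, attaining this order requires $d\ge c\log L$. When $M$ is a sufficiently large fixed power of $L$, logarithmic label dimension is thus necessary and sufficient.

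## 4 Demonstration on Planar Examples

The following examples, all with $n=2$, show the role of each hypothesis.

**Disc and square.** Uniform noise on a disc is not splittable, so an accurate linear rule outputs a rotated or reflected training noise. Uniform noise on a square is splittable, since its two coordinates can be copied from different samples. Theorems 3.3 and 3.4 give the same optimal order in both cases.

**Gaussian noise and noise on a circle.** For Gaussian noise, $Z=(\xi_1,\xi_2)$ is a linear rule with $L=1$ and $\mathcal E=0$. For uniform noise on a circle, rotating $Y_1$ by the angle $2\pi\Phi(\xi_1)$ is a linear rule with bounded $L$ and $\mathcal E=0$. Neither hypothesis on $\mu$ in Theorem 3.3 can therefore be dropped.

**Nonlinear rules escape the bound.** The standardized uniform law on the square is a $2$-Lipschitz image of $(\xi_1,\xi_2)$. Among $2$-Lipschitz maps into the square, choose one whose output law is closest to the empirical noise law $\hat\mu$. Its error is at most $2W_2(\hat\mu,\mu)\to0$. For $d\ge C_0\log M$, Step 4 of Appendix A.6 makes it interpolate with bounded $L$. The term $\mathcal R$ is therefore necessary.

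## 5 Conclusions and Limitations

*Conclusions.* For noise that has a density and is not a Gaussian mixture, linear training cannot make Stochastic Lifting both uniformly smooth and consistent. For regular noise and enough data, the trade-off is exactly of order $\sqrt{\log L}/L$. In this setting, an explanation of smooth and accurate lifted samplers must go beyond the kernel regime.

*Limitations.* (a) The constants depend on $\mu$ and come from compactness. (b) We treat independent pairs. In pooled trajectory data a target is also an input, so the weights can depend on the noises. (c) The bounds concern one step, and non-Gaussian details may average out over many small steps. (d) We do not estimate $\mathcal R$ for the networks trained by BBP, so our results do not contradict their experiments.

## A Proofs

### A.1 Iterating a linear rule

A *weight system* is a random tuple $(\Gamma,A_1,\dots,A_M)$ with $\Gamma\succeq0$. It acts on laws by
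$$T\pi=\mathrm{Law}\Big(\Gamma^{1/2}N+\sum_iA_iV_i\Big),$$
where the tuple, $N$ and the $V_i\sim\pi$ are independent.

For the system of a linear rule, $T\mu=\mathrm{Law}(Z)=\mathbb E\mu_Z$. By convexity, $\varepsilon:=W_2(T\mu,\mu)\le\mathcal E$, and we may assume this is finite. For every unit vector $u$, the $L^2$ norm of $u\cdot Z$ is within $\varepsilon$ of $1$. In particular,
$$\mathbb E\Big[\Gamma+\sum_iA_iA_i^\top\Big]=\mathbb EZZ^\top\preceq(1+\varepsilon)^2\,\mathrm{Id}.\tag{3}$$

Place independent copies $(\Gamma^{(w)},A^{(w)})$ at the nodes $w$ of the $M$-ary tree. Set $A_\varnothing=\mathrm{Id}$ and $A_{wi}=A_wA_i^{(w)}$. Then $T^k$ is the action of the system with weights $(A_w)_{|w|=k}$ and Gaussian part $\sum_{|w|<k}A_w\Gamma^{(w)}A_w^\top$.

**Lemma A.1.** $W_2(T^k\mu,\mu)\le\sqrt n\,k\varepsilon(1+\varepsilon)^k$.

*Proof.* By (3) and induction, $\mathbb E\sum_{|w|=j}\|A_w\|^2\le n(1+\varepsilon)^{2j}$. Couple $T\mu$ and $\mu$ optimally and independently at each node of generation $j$. The differences are centered, so cross terms vanish and
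$$W_2(T^{j+1}\mu,T^j\mu)^2\le n(1+\varepsilon)^{2j}\varepsilon^2.$$
Take square roots and sum over $j<k$. ∎

**Lemma A.2.** *Let $\mu_j$ be standardized laws and let $T_j$ come from systems $(\Gamma_j,(A_{j,i})_i)$. Suppose $\mu_j\to\mu$ and $T_j\mu_j\to\mu$ in $W_2$. If $\max_i\|A_{j,i}\|\to0$ in probability, then $\mu$ is a Gaussian mixture. If $\max_i|\det A_{j,i}|\to0$ in probability, then $\mu$ is splittable.*

*Proof.* Order the weights by decreasing norm and pad them with zeros. Put $Q_j=\Gamma_j+\sum_iA_{j,i}A_{j,i}^\top$. Then $\mathbb E\operatorname{tr}Q_j$ is bounded and $\|A_{j,i}\|^2\le\operatorname{tr}Q_j/i$.

By tightness and Skorokhod representation, we may assume along a subsequence that $(Q_j,A_{j,1},A_{j,2},\dots)$ converges coordinatewise, almost surely, to $(Q,B_1,B_2,\dots)$. The matrix $\Gamma=Q-\sum_iB_iB_i^\top$ is positive semidefinite. The $B_i$ are zero in the first case and singular in the second.

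Let $\varphi_j,\varphi$ be the characteristic functions of $\mu_j,\mu$. Uniform integrability of second moments gives
$$|\varphi_j(s)-e^{-|s|^2/2}|\le|s|^2\omega(|s|),$$
where $\omega$ is nondecreasing, independent of $j$, and $\omega(0+)=0$.

Given the weights, the output has characteristic function $e^{-t^\top\Gamma_jt/2}\prod_i\varphi_j(A_{j,i}^\top t)$. Replacing each factor with $i>m$ by $e^{-|A_{j,i}^\top t|^2/2}$ changes this by at most
$$|t|^2\operatorname{tr}Q_j\;\omega\big(|t|\sqrt{\operatorname{tr}Q_j/m}\big).$$
Let $j\to\infty$ and then $m\to\infty$. By bounded convergence,
$$\varphi(t)=\mathbb E\Big[e^{-t^\top\Gamma t/2}\prod_i\varphi(B_i^\top t)\Big],$$
which is the required representation. ∎

### A.2 Survival of a large weight

Consider a branching process of particles with masses $m_w$ and types. It starts from one particle of mass $1$ and possibly random type. Given a generation, its particles reproduce independently. A particle of mass $m$ has children of masses $mp_1,\dots,mp_M$, where the joint law of $(p_i)$ and the children's types depends only on the parent's type.

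**Lemma A.3.** *Suppose $\mathbb E\sum_ip_i\le1$ for every type, and $\mathbb P(\max_{|w|=k}m_w\ge\eta)\ge\eta$ for $0\le k<K$. Then*
$$D:=1-\sup_{\rm types}\mathbb E\max_i\sqrt{p_i}\le\frac{3200}{\eta^5K}.$$

*Proof.* Write $s=\sum_ip_i$ and $p=\max_ip_i$. We first show that, for $0<x\le1/2$,
$$\prod_i(1-xp_i)_+^2\ \ge\ (1-x)^2-2x(1-x)(s-1)+\frac{x^2}{50}\,(s+1-2\sqrt p).\tag{4}$$
The product is at least $(1-xs)_+^2$. The function
$$g(s)=(1-xs)_+^2-(1-x)^2+2x(1-x)(s-1)$$
is convex and equals $x^2(s-1)^2$ on $[0,2]$. If $|s-1|\ge1/2$, then $g(s)\ge x^2|s-1|/2\ge x^2(s+1)/10$, which gives (4).

If $|s-1|<1/2$, let $e_1,e_2,e_3$ be the first elementary symmetric polynomials of the numbers $xp_i$. Then
$$e_1\le\tfrac34,\qquad e_3\le\tfrac13e_1e_2\le\tfrac14e_2,\qquad e_2\ge\tfrac12x^2s(s-p)\ge\tfrac14x^2(s-p).$$
Bonferroni's inequality $\prod_i(1-xp_i)\ge1-e_1+e_2-e_3$ yields
$$\prod_i(1-xp_i)^2\ge(1-xs)^2+\tfrac3{32}x^2(s-p).$$
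Now (4) follows from
$$s+1-2\sqrt p=(\sqrt p-1)^2+(s-p)\le2(s-1)^2+4(s-p).$$

Taking expectations in (4) and using $\mathbb Es\le1$ gives
$$\mathbb E\prod_i(1-xp_i)_+^2\ge(1-x)^2+x^2D/25 .$$
For every $x\ge0$, Jensen's inequality shows that the left side is at least $(1-x)_+^2$. Hence, with $x_w=\eta m_w/4$, the process $P_k=\prod_{|w|=k}(1-x_w)_+^2$ is a submartingale with values in $[0,1]$.

Fix $k<K$. The expected total mass of generation $k$ is at most $1$. So with probability at least $\eta/2$, we have both $\sum_wx_w\le1/2$ and $\max_wx_w\ge\eta^2/4$. On this event, the factor of the heaviest particle gains at least $\eta^4D/400$ in conditional expectation, and the other factors have product at least $1/4$. Thus $\mathbb EP_{k+1}-\mathbb EP_k\ge\eta^5D/3200$. Sum over $k<K$. ∎

### A.3 Proof of Theorem 3.1

By Lemma A.2, there is $\eta\in(0,1)$ such that every system with $W_2(T\mu,\mu)\le\eta$ satisfies
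$$\mathbb P\big(\max_i\|A_i\|^2\ge\eta\big)\ge\eta\ \text{ in case (a)},\qquad\mathbb P\big(\max_i|\det A_i|^{2/n}\ge\eta\big)\ge\eta\ \text{ in case (b)}.\tag{5}$$

If $\varepsilon>\eta/(3\sqrt n)$, all claims follow from $\mathbb E|Z-Y_1|^2\le2n(1+\varepsilon)^2+2n$. Otherwise let $K=\lfloor\eta/(3\sqrt n\,\varepsilon)\rfloor$, so that $1/K\le C\varepsilon$. If $\varepsilon=0$, let $K\to\infty$ below. For $k\le K$ we have $(1+\varepsilon)^{2k}\le2$, and Lemma A.1 shows that (5) applies to $T^k$.

**Part (a).** Let the types be unit vectors. A particle of type $u$ has $p_i=|A_i^\top u|^2/(1+\varepsilon)^2$. Its $i$th child has the direction of $A_i^\top u$ as its type, chosen arbitrarily if this vector vanishes. By (3), $\mathbb E\sum_ip_i\le1$.

Let the root type $u_0$ be a uniformly random coordinate vector. Then $m_w\ge|A_w^\top u_0|^2/2$ for $|w|\le K$, so Lemma A.3 applies with $\eta/(2n)$ in place of $\eta$. The supremum over types is attained by continuity. Hence some $u$ satisfies
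$$\mathbb E\max_i|A_i^\top u|\ge1-C\varepsilon .$$
Let $I$ attain the maximum and let $v$ be the direction of $A_I^\top u$. Then
$$\mathbb E(u\cdot Z-v\cdot Y_I)^2\le(1+\varepsilon)^2-2\,\mathbb E|A_I^\top u|+1\le C\varepsilon.$$
If $A_i=a_i\mathrm{Id}$, the same expansion gives
$$\mathbb E|Z-\operatorname{sign}(a_I)Y_I|^2\le n\big[(1+\varepsilon)^2-2\mathbb E|a_I|+1\big]\le C\varepsilon.$$

**Part (b), Step 1: one weight is nearly orthogonal.** Use a single type and $p_i=|\det A_i|^{2/n}/(1+\varepsilon)^2$. By the AM–GM inequality and (3), $\mathbb E\sum_ip_i\le1$. Determinants are multiplicative, so Lemma A.3 gives $\mathbb E|\det A_I|^{1/n}\ge1-C\varepsilon$, where $I$ maximizes $|\det A_i|$.

Write the polar decomposition as $A_I=(\mathrm{Id}+H)O$, and put $\varrho=\operatorname{tr}\Gamma+\sum_{i\ne I}\|A_i\|^2$. Since $\operatorname{tr}(\mathrm{Id}+H)\ge n|\det A_I|^{1/n}$,
$$\mathbb E\big[\|H\|^2+\varrho\big]\le n(1+\varepsilon)^2-2n\,\mathbb E|\det A_I|^{1/n}+n\le C\varepsilon.\tag{6}$$
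Expanding the identity in (3) and using $\|\mathbb EZZ^\top-\mathrm{Id}\|\le C\varepsilon$ now gives $\|\mathbb EH\|\le C\varepsilon$.

**Step 2: distance to the symmetry group.** For orthogonal $O$, define
$$\Delta(O)^2=\mathbb E|\varphi(O^\top N)-\varphi(N)|^2.$$
This function is continuous, vanishes exactly on $\mathcal G$, and is invariant under right multiplication by $\mathcal G$. We claim that $\Delta(O)\ge c\operatorname{dist}(O,\mathcal G)$.

Otherwise, by compactness and invariance, there are $O_j\to\mathrm{Id}$ that have $\mathrm{Id}$ as a nearest point of $\mathcal G$ and satisfy $\Delta(O_j)=o(\|O_j-\mathrm{Id}\|)$. Along a subsequence, $(O_j-\mathrm{Id})/\|O_j-\mathrm{Id}\|$ tends to a skew-symmetric $X\neq0$ orthogonal to the Lie algebra of $\mathcal G$. Fatou's lemma and continuity give $\nabla\varphi(t)\cdot X^\top t=0$ for all $t$. Hence $e^{sX}\in\mathcal G$ for all $s$, a contradiction.

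**Step 3: the orthogonal factor is nearly a symmetry.** Let $\psi(y)=\mathbb Ee^{-|y-Y'|^2/2}$. This function is $1$-Lipschitz, has bounded second derivatives, and satisfies $\mathbb E\psi(Y)-\mathbb E\psi(OY)=\Delta(O)^2/2$ for fixed $O$. The matrix $J(O)=\mathbb E[\nabla\psi(OY)(OY)^\top]$ is Lipschitz in $O$ and constant on $\mathcal G$.

Given $(A,\Gamma)$, the vector $Z-A_IY_I$ is centered, is independent of $Y_I$, and has mean square $\varrho$. Taylor expansion therefore gives
$$\mathbb E[\psi(Z)\mid A,\Gamma]\le\mathbb E\psi(Y)-\tfrac12\Delta(O)^2+\langle H,J(\mathrm{Id})\rangle+C\big(\varrho+\|H\|^2+\|H\|\operatorname{dist}(O,\mathcal G)\big).$$
Take expectations and use $\mathbb E\psi(Z)\ge\mathbb E\psi(Y)-\varepsilon$. With $q=\mathbb E\operatorname{dist}(O,\mathcal G)^2$, we obtain $cq\le C\varepsilon+C\sqrt{\varepsilon q}$, so $q\le C\varepsilon$.

Let $G\in\mathcal G$ be nearest to $O$. By (6),
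$$\mathbb E|Z-GY_I|^2=\mathbb E\big[\|A_I-G\|^2+\varrho\big]\le C\varepsilon.\qquad∎$$

### A.4 Proof of Proposition 3.2

We use the following inequality of Peyre (2018, Theorem 1), where the supremum is over smooth $\psi$:
$$W_2(\pi,\mu)\le2\sup\Big\{\int\psi\,d(\pi-\mu):\|\nabla\psi\|_{L^2(\mu)}\le1\Big\}.$$

**Lemma A.4.** *Let $\mu$ be regular and let $S\in[0,1/2]$ be independent of $(Y,Y')$. The law of $(1-S)Y+SY'$ is within $C\,\mathbb P(S>0)$ of $\mu$ in $W_2$.*

*Proof.* Write $\mu$ also for the density. For $s\le1/2$, the vector $X_s=(1-s)Y+sY'$ has density
$$(1-s)^{-n}\,\mathbb E\,\mu\Big(\frac{z-sY'}{1-s}\Big)\le C\mu(z),$$
because $f((1-s)y+sy')\ge f(y)/2$ on the convex body. Since $Y'-Y$ is bounded,
$$\mathbb E\psi(X_S)-\mathbb E\psi(Y)=\int_0^{1/2}\mathbb P(S>s)\,\mathbb E[\nabla\psi(X_s)\cdot(Y'-Y)]\,ds\le C\,\mathbb P(S>0)\,\|\nabla\psi\|_{L^2(\mu)}.\qquad∎$$

**Parts (a) and (b).** Any system with $m$ weights can be turned into a rule. Split the data into $\lfloor M/m\rfloor$ blocks of size $m$. Use the fresh label to generate, independently, a uniform block, a copy of the system and a copy of $N$. Apply the weights to that block.

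Then $\mu_Z$ is an average of independent, identically distributed random laws with mean $T\mu$. Draw one point from each of these laws. By convexity, $\mathbb EW_2(\mu_Z,T\mu)^2$ is at most the corresponding error of the empirical measure of these points, which tends to zero. Thus $\limsup_{M\to\infty}\mathcal E\le W_2(T\mu,\mu)$. Setting $Z=Y_i$ at $\xi=\xi^i$ changes only a null set and makes the rule interpolate.

For a Gaussian mixture, take zero weights. Then the left side of (1) is at least $\mathbb E(v\cdot Y_I)^2=1$. For a splittable law, keep the first $m$ singular weights and let $m\to\infty$ slowly. A singular matrix is at distance at least $1$ from every orthogonal matrix, so the left side of (2) is at least $1$.

For (b), use the scalar weights $(1/2,1/2)$ with probability $\beta$ and $(1,0)$ otherwise. Both left sides are at least $\beta/2$. By Lemma A.4, $\mathcal E\le C\beta$ for large $M$.

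**Part (c).** A Gaussian mixture with bounded support has $\Gamma=0$ almost surely, so it is not standardized.

Now let the convex hull of the support be compact and strictly convex. Its support function $h$ is differentiable away from $0$ and satisfies $h(t)\ge c|t|$. Suppose $\mu$ is splittable. Boundedness forces $\Gamma=0$. Comparing essential suprema and covariances gives
$$\sum_ih(B_i^\top t)\le h(t)\ \text{ for all $t$, almost surely},\qquad\mathbb E\sum_i|B_i^\top t|^2=|t|^2.$$

Let $V\ne\{0\}$ be a deterministic subspace that every $B_i^\top$ preserves almost surely. Let $\lambda$ be the maximum of $|t|/h(t)$ on $V\setminus\{0\}$, and let $\mathcal S$ be the set of maximizers. For $t\in\mathcal S$,
$$|t|^2\le\lambda^2\,\mathbb E\sum_ih(B_i^\top t)^2\le\lambda^2\,\mathbb E\Big(\sum_ih(B_i^\top t)\Big)^2\le\lambda^2h(t)^2=|t|^2.$$
So almost surely exactly one index $I$ has $B_I^\top t\ne0$. Moreover, $B_I^\top t\in\mathcal S$ and $h(B_I^\top t)=h(t)$. The nonnegative function $s\mapsto h(s)-h(B_I^\top s)$ therefore vanishes at $t$, and so does its gradient.

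First take $V=\mathbb R^n$. For $i\ne I$, this function is at least $c|B_i^\top(s-t)|$, which forces $B_i=0$. Thus there is a single nonzero weight $B$.

For general $V$, let $B_V$ be the adjoint of $B^\top|_V$. At a point $t\in\mathcal S$, the gradient of $h|_V$ is $h(t)t/|t|^2$. The vectors $t$ and $B^\top t$ have the same value of $h$ and the same length, so the gradient condition reads $B_VB^\top t=t$.

Apply this to a basis of $V_1=\operatorname{span}\mathcal S$ chosen from $\mathcal S$. Almost surely, $B^\top$ maps $V_1$ bijectively onto itself and $B_V$ preserves $V_1$. Hence $B^\top$ preserves $V\cap V_1^\perp$. Repeating the argument on that subspace shows that $B$ is invertible, a contradiction.

Openness follows from Lemma A.2, after truncating each splitting to finitely many weights. For density, truncate any given law, add a small uniform component on a ball containing its support, and standardize. The resulting support is an ellipsoid. ∎

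### A.5 Proof of Theorem 3.3

Write $E^r$ for the open $r$-neighborhood of a set $E$. The Gaussian isoperimetric inequality (Borell, 1975) states that $\nu(E)=\Phi(-t)$ implies $\nu(E^r)\ge\Phi(r-t)$.

**Lemma A.5.** *There are absolute constants $p_0,c>0$ with the following property. Let $0<r\le1$, and let $E_1,\dots,E_M$ be measurable sets with disjoint $r$-neighborhoods. Suppose $\nu(E_i)\le p\le p_0$ and their union $E$ has $\nu(E)\ge3/4$. Then*
$$1-\nu(E)\ge c\,r\,p^{-1/(2d)}\sqrt{\log(1/p)}.$$

*Proof.* Put $\ell=\log(1/p)$. If $\nu(E_i)=\Phi(-t)$ and $p_0$ is small, then $t-1\ge c\sqrt\ell$. Since $\Phi'(s)/\Phi(-s)\ge s$, isoperimetry gives $\nu(E_i^r)\ge(1+r(t-1))\nu(E_i)$. Summing over $i$ yields $1-\nu(E)\ge cr\sqrt\ell$. This proves the lemma when $\ell\le C_1d$, for any fixed $C_1$.

Now let $\ell>C_1d$, and suppose first that $r\sqrt d\le1$. Write $|\cdot|$ for volume and $\mathbb B_s$ for the centered ball of radius $s$. For measurable $X$,
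$$\nu(X)=\int_0^\infty|X\cap\mathbb B_s|\,k(s)\,ds,\qquad k(s)=(2\pi)^{-d/2}se^{-s^2/2}.$$
For $s\le4\sqrt d$, the lower bound on the Gaussian density in $\mathbb B_s$ gives $|E_i\cap\mathbb B_s|^{1/d}\le Cp^{1/d}$. Also $|\mathbb B_r|^{1/d}\ge r/\sqrt d$. The Brunn–Minkowski inequality therefore gives
$$|E_i^r\cap\mathbb B_{s+r}|\ge\big(1+a\mathbf 1_{s\le4\sqrt d}\big)|E_i\cap\mathbb B_s|,\qquad a=cr\sqrt d\,p^{-1/d}.$$

Let $S$ have density $|\mathbb B_s|k(s)$, and put $\theta(s)=|E\cap\mathbb B_s|/|\mathbb B_s|$. Then $\mathbb E\theta(S)=\nu(E)$ and $\mathbb ES^2=d+2$, so $\mathbb P(S>4\sqrt d)\le3/16$. Integrate the last display against $k(s+r)\ge k(s)e^{-rs-r^2/2}$ and sum over $i$:
$$1\ge\mathbb E\big[(1+a\mathbf 1_{S\le4\sqrt d})\,\theta(S)\,e^{-rS-r^2/2}\big]\ge\nu(E)-3r\sqrt d+\tfrac12e^{-5}a.$$
For $C_1$ large, this gives
$$1-\nu(E)\ge cr\sqrt d\,e^{\ell/d}\ge2r\sqrt d.$$
In particular, $r\sqrt d=1$ is impossible. The hypotheses persist when $r$ decreases, so $r\sqrt d>1$ is impossible as well. Finally, $\sqrt d\,e^{\ell/d}\ge\sqrt\ell\,e^{\ell/(2d)}$. ∎

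We now prove the theorem. It suffices to prove its lower bound for every $\tau>\mathcal E+\mathcal R$. The right side is bounded, so we may assume that $\tau$ is below a small constant.

Choose a linear rule within $\tau-\mathcal E$ of $Z$ in $L^2$. Its error is at most $\tau$. Theorem 3.1(a) provides $u$ and functions $v,I$ of $(U,\xi)$ such that
$$\mathbb E\,\delta^2\le C\tau,\qquad\text{where }\ \delta(U,\xi)^2=\mathbb E\big[(u\cdot Z-v\cdot Y_I)^2\mid U,\xi\big].$$

**Step 1: many indices are used.** For a probability measure $\pi$ on the unit sphere, $y\mapsto\int|v\cdot y|\,\pi(dv)$ is a nonzero seminorm. Its level sets are Lebesgue-null, so it has positive variance under $\mu$. This variance is weakly continuous in $\pi$. By compactness, it is at least some $c_0>0$.

Put $q_i(U)=\nu\{\xi:I=i\}$ and
$$X=\sum_i\int_{\{I=i\}}|v\cdot Y_i|\,d\nu.$$
Given $U$, the summands are independent, so $\operatorname{Var}(X\mid U)\ge c_0\sum_iq_i^2$. On the other hand,
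$$\big|X-\mathbb E|u\cdot Y|\big|\le W_2(\mu_Z,\mu)+\int|u\cdot Z-v\cdot Y_I|\,d\nu.$$
Squaring and taking expectations gives $\mathbb E\sum_iq_i^2\le C\tau$.

**Step 2: their cells are separated.** By Markov's inequality, we can fix $U$ such that
$$\sum_iq_i^2\le C\tau,\qquad\int\delta^2\,d\nu\le C\tau,\qquad\mathbb E[\mathrm{Lip}(\xi\mapsto Z)^2\mid U]\le4L^2.$$
Define $E_i=\{\xi:I=i,\ \delta\le1/4\}$. Then $\nu(E_i)\le\tau^{1/3}$ and $1-\nu(\bigcup_iE_i)\le C\tau$.

The map $\xi\mapsto u\cdot Z\in L^2(\mu^{\otimes M})$ is $2L$-Lipschitz. For $i\ne j$ and unit vectors $v,v'$, the functions $v\cdot Y_i$ and $v'\cdot Y_j$ are orthonormal. So the images of $E_i$ and $E_j$ are at distance at least $\sqrt2-1/2>1/2$, and $\operatorname{dist}(E_i,E_j)\ge1/(4L)$.

**Step 3: isoperimetry.** Lemma A.5 with $r=1/(8L)$ and $p=\tau^{1/3}$ gives
$$\tau\ge\frac cL\,\tau^{-1/(6d)}\sqrt{\log(1/\tau)}.$$
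If $\tau\le L^{-1/2}$, substituting this on the right proves the claim. If $\tau>L^{-1/2}$, the claim is immediate. ∎

### A.6 Proof of Theorem 3.4

Let $K=\lceil L^{6(n+2)}\rceil$ and $\lambda=c_1L$, where $c_1$ is a small constant. For $C_0$ large, we have $K\le M$ and $d\ge200\log M$.

**Step 1: a two-point selector.** For $s\in\mathbb R^K$ with ordered entries $s_{(1)}\ge s_{(2)}\ge\dots$, define
$$y_i=\big(s_i-\max\{s_{(1)}-1,\ s_{(3)}\}\big)_+,\qquad a(s)=\frac{y}{\max\{1,\|y\|_1\}}.$$
Only the top two entries can be nonzero. Thus $s\mapsto y$ is $8$-Lipschitz and $s\mapsto a$ is $16$-Lipschitz, from $\ell^\infty$ to $\ell^1$. If $s_{(1)}-s_{(3)}\ge1$, then $a$ is a probability vector. If $s_{(1)}-s_{(2)}\ge1$, it is a coordinate vector.

For keys $k_1,\dots,k_K\in\mathbb R^d$, set $s_i(\xi)=\lambda\,k_i\cdot\xi$ and
$$Z_0=\sum_{i\le K}a_i(s(\xi))\,Y_i.$$

**Step 2: choosing the keys.** Let $\beta_j=\nu\{s_{(1)}-s_{(j+1)}<1\}$ for $j=1,2$. Let $\kappa$ be the probability that two independent labels share one of their top two indices. We claim that there are keys with
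$$\max_i|k_i|\le C,\qquad\beta_j\le C\big(\sqrt{\log K}/\lambda\big)^j,\qquad\kappa\le CK^{-1/3}.\tag{7}$$
By Markov's inequality, it suffices to prove these bounds in expectation for independent keys $k_i\sim\mathcal N(0,\mathrm{Id}/d)$. The first follows from Gaussian concentration, since $d\ge\log K$.

Given $\xi$, the normalized scores $\sqrt d\,k_i\cdot\xi/|\xi|$ are independent standard normals. A gap of $1$ in $s$ corresponds to a gap of $\gamma=\sqrt d/(\lambda|\xi|)$ in these scores. Condition on the $(j+1)$st largest score being $z$. The $j$ larger scores are then independent normals conditioned to exceed $z$. The normal hazard rate at $x$ is at most $x_++1$. So for $\gamma\le1$, each of them lies below $z+\gamma$ with probability at most $\gamma(z_++2)$.

Averaging over $z$ bounds the gap probability by $C(\gamma\sqrt{\log K})^j$. This bound is trivial for $\gamma>1$. Since $\mathbb E\gamma^2\le3/\lambda^2$, the bounds on $\beta_j$ follow.

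For $\kappa$, the cosine between two independent labels exceeds $1/10$ with probability at most $e^{-d/200}\le1/K$. Put $t=\sqrt{1.5\log K}$. For each label, the second largest normalized score is below $t$ with probability at most $K\Phi(t)^{K-1}\le C/K$. Outside these events, a shared index requires its two normalized scores to sum to at least $2t$. When the cosine is at most $1/10$, this sum has variance at most $2.2$. A union bound gives probability at most $Ke^{-t^2/1.1}\le K^{-1/3}$. This proves (7), and we fix such keys.

**Step 3: the error.** Let $\bar\mu$ be the unconditional law of $Z_0$. On the event $s_{(1)}-s_{(3)}<1$, replace $Z_0$ by $Y_1$. This costs at most $C\beta_2$ in mean square. The resulting law has the form in Lemma A.4 with $\mathbb P(S>0)\le\beta_1$. Hence
$$W_2(\bar\mu,\mu)^2\le C(\beta_1^2+\beta_2)\le C\,\frac{\log L}{L^2}.$$

Cover the bounded range of $Z_0$ by at most $CL^n$ disjoint cubes of side $1/L$. Outputs at two fixed labels with disjoint top-two indices are independent. Therefore $\operatorname{Var}\mu_{Z_0}(Q)\le\kappa$ for each cube $Q$. Matching as much mass as possible within each cube gives
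$$\mathbb EW_2(\mu_{Z_0},\bar\mu)^2\le\frac n{L^2}+CL^n\sqrt\kappa\le\frac C{L^2}.$$
So $Z_0$ has error at most $C\sqrt{\log L}/L$, and $\mathrm{Lip}(Z_0)\le C\lambda$.

**Step 4: interpolation.** Let $r=\frac12\min\{1,\min_{i\ne j}|\xi^i-\xi^j|\}$ and $\chi_i(\xi)=(1-|\xi-\xi^i|/r)_+$. Define
$$Z=\sum_{i=1}^M\chi_iY_i+\Big(1-\sum_{i=1}^M\chi_i\Big)Z_0 .$$
This is a scalar linear rule with zero offset. At most one $\chi_i$ is nonzero at any point. Hence $Z=Y_i$ at $\xi^i$, so $F$ interpolates, and $\mathrm{Lip}(Z)\le C\lambda+C/r$.

For $s\le1$, a union bound gives
$$\mathbb P\big(\min_{i\ne j}|\xi^i-\xi^j|\le s\big)\le M^2(s/\sqrt\pi)^d\le s^3.$$
Thus $\mathbb Er^{-2}\le12$, and $Z$ is $L$-Lipschitz when $c_1$ is small and $C_0$ is large.

Finally, $Z$ and $Z_0$ are bounded and differ on a set of labels of measure at most $M(2\pi)^{-d/2}\le1/M$. The correction therefore adds at most $C/\sqrt M\le C/L$ to the error. ∎
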